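# Extreme conditional quantiles from a single dependent field: minimax exponents in a location-dispersion model with Gaussian-copula errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A heavy-tailed location-dispersion model is observed once, on a regular grid of $n$ points in $[0,1]^d$. The errors are an unknown increasing transform of a rough stationary Gaussian field with unknown covariance, and the domain contains only $N=n^\kappa$ correlation volumes, $0<\kappa<1$. The regression and dispersion functions are $s$-Hölder with $s\ge1$, and the error tail is infinitely differentiable with second-order parameter $-\beta$. We prove that the minimax rate for extreme conditional quantiles is $\max\{n^{-\tau/(2\tau+1)},N^{-\tau}\}$, where $\tau=\min\{\beta,s/d\}$, up to arbitrarily small powers of $n$. When $s\ge\beta d$, the same holds for the tail-index, and the exponent of an iid sample of size $n$ is attained if and only if $\kappa\ge1/(2\beta+1)$. In contrast, the worst-case rate of the Hill estimator with a deterministic sample fraction is no better than $N^{-\beta/(2\beta+1)}$, up to the same factors, even on the true errors. The optimal procedure uses the roughness of the field at high levels instead of the frequency of exceedances.

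**MSC2020 subject classifications:** Primary 62G32; secondary 62M30, 62C20.

**Keywords and phrases:** Tail-index, extreme conditional quantile, Gaussian copula, mixed-domain asymptotics, minimax rate.

## 1. Introduction

Maps of extreme quantiles must sometimes be drawn from one spatial snapshot. The location-dispersion model $Y=a(x)+b(x)Z$ makes this possible, since all locations then share the tail of $Z$. Ahmad, Deme, Diop, Girard and Usseglio-Carleve [2] estimate $a(\cdot)$ and $b(\cdot)$ from central quantiles, and apply the Hill [12] and Weissman [17] estimators to the residuals. Suppose $a(\cdot)$ and $b(\cdot)$ are twice differentiable, $d\le4$, and the second-order parameter $\rho=-\beta$ satisfies $\beta\le2/d$. They then reach, up to logarithms, the rate $n^{-\beta/(2\beta+1)}$, which is optimal for an iid sample without covariate [7, 11].

This result requires independent errors, although the design points become dense in a compact set. In the application of [2], the 5,364 wave heights all come from the same tsunami. It is therefore natural to ask how much of the iid rate survives when neighbouring errors are almost equal. The usual answer is to replace $n$ by the effective sample size $N$, the number of roughly independent patches in the domain. Limit theorems for estimators based on top order statistics are available for dependent data, residuals and heterogeneous data, see for instance [6, 9, 13]. To our knowledge, the optimal rate is not known when the size of the patches grows like a power of $n$.

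We determine its exponent for errors with a smooth tail and the copula of a rough Gaussian field. Transformed Gaussian fields are a standard model for heavy-tailed spatial data, see [18]. Here, neither the transformation nor the covariance is parametric. The Hill estimator is indeed limited by the effective sample size, but the statistical problem is not. Take $d=2$, twice differentiable $a(\cdot)$ and $b(\cdot)$, and $\rho=-1$, as in the Burr simulations of [2], and suppose that $N=n^{1/3}$. The worst-case exponent of the Hill estimator is at most $1/9$. The minimax exponent is $1/3$, exactly as for $n$ independent errors. The corresponding rate is $1/N$, which is faster than the parametric rate for $N$ independent observations.

The explanation is that small increments of a stationary Gaussian field have the same variance at every level. Each design point thus carries information on the slope of the marginal transformation, however strongly it is correlated with its neighbours. This recovers the latent field only up to an affine map, which may depend on the location. The main step of the proof shows that a Pareto-type tail removes this ambiguity.

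Several ingredients have precedents. Chen, Wu and Yi [5] showed that a parametric Markov copula can be used to estimate the marginal distribution more efficiently, at the root-$n$ rate. Bu, Hadri and Kristensen [3] identify and estimate an unknown transformation of a parametric diffusion. Localizing squared increments by level goes back to volatility estimation [8]. Higher-order increments were used in [14], and in [4] to estimate the fractal index of a transformed Gaussian field. The representation of weighted quadratic variations as Skorokhod integrals is borrowed from [15], and our lower bounds for the tail-index adapt the perturbation of [11].

Section 2 introduces the model and Section 3 the estimators. The upper and lower bounds are stated in Section 4, together with their limitations. All proofs are in the Appendix.

## 2. Location-dispersion regression model with dependent errors

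Let $\Pi=[0,1]^d$, let $n^{1/d}$ be an integer, and set $x_i=n^{-1/d}i$ for $i\in\{1,\dots,n^{1/d}\}^d$. We observe

$$Y_i=a(x_i)+b(x_i)Z_i,\qquad Z_i=G(X_i),\qquad X_i=X(N^{1/d}x_i).\tag{2.1}$$

Here $X$ is a centered stationary Gaussian field on $\mathbb R^d$ with unit variance, and $G$ is nondecreasing and left-continuous. The correlation length of the errors is thus $N^{-1/d}$. The regime $1\ll N\ll n$ is known as mixed-domain asymptotics, see [10].

Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and survival function. The quantiles of $Z$ and of $Y$ given $x$ with exceedance probability $\alpha$ are

$$q_Z(\alpha)=G(\bar\Phi^{-1}(\alpha)),\qquad q_Y(\alpha\mid x)=a(x)+b(x)q_Z(\alpha).\tag{2.2}$$

Fix $s\ge1$, $\beta>0$, $L>1$, $y_0\ge3$ and constants $L_j\ge(j!)^2$, $j\ge0$. The parameter set $\Theta$ consists of the triples $\theta=(a,b,G)$ satisfying two conditions. First,

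$$\|a\|_{C^s}\le L,\qquad\|b\|_{C^s}\le L,\qquad b\ge1/L,\tag{2.3}$$

where $\|\cdot\|_{C^s}$ is the Hölder norm on $\Pi$. For integer $s$, this means Lipschitz derivatives of order $s-1$. Second, for all $y\ge y_0$ and $j\ge0$,

$$g(y):=\log q_Z(e^{-y})=\gamma y+c_Z+\varrho(y),\qquad|\varrho^{(j)}(y)|\le L_je^{-\beta y},\tag{2.4}$$

with $\gamma\in[1/L,L]$ and $|c_Z|\le L$.

Condition (2.4) is a smooth version of the model of [11], with tail-index $\gamma$. It holds with $\beta=-\rho$ and suitable constants for the Generalized Pareto, Burr, Fréchet, Fisher, Inverse Gamma and Student distributions. In each case, $\varrho(y)$ is an analytic function of $e^{\rho y}$ vanishing at the origin. Nothing is assumed on the distribution of $Z$ below $q_Z(e^{-y_0})$. No identifiability constraint is needed either, since only $\gamma$ and $q_Y$ are estimated.

## 3. Inference

The three components of $\theta$ are estimated jointly. Each candidate $\tilde\theta=(\tilde a,\tilde b,\tilde G)\in\Theta$ yields a reconstruction of the latent field (Paragraph 3.1). It is retained if this reconstruction is equally rough at all places and all high levels (Paragraph 3.2). The estimators are read from any retained candidate (Paragraph 3.3).

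### 3.1. Normal scores of the residuals

By Lemma A.1, there is a constant $t_0$ such that every $\tilde G$ is smooth and strictly increasing on $[t_0,\infty)$. Let $\tilde G^{-1}$ be the inverse of this restriction, and define

$$\tilde X_i=\tilde G^{-1}\left(\max\left\{\tilde G(t_0),\frac{Y_i-\tilde a(x_i)}{\tilde b(x_i)}\right\}\right).\tag{3.1}$$

For the true parameter, $\tilde X_i=\max\{t_0,X_i\}$.

### 3.2. A roughness criterion

Fix an odd integer $p\ge1+d/4$. Let $e_1,\dots,e_d$ be the canonical basis, and let $I_n$ be the set of grid indices $i$ such that $i+pe_1$ is also in the grid. For $i\in I_n$, the local level and the local increment are

$$\tilde M_i=\frac{\tilde X_i+\tilde X_{i+pe_1}}2,\qquad\Delta\tilde X_i=\sum_{j=0}^p(-1)^{p-j}\binom pj\tilde X_{i+je_1}.$$

Let $K(t)=\exp(-1/(1-t^2))\mathbb 1_{\{|t|<1\}}$ and $w=n^{-\eta}$, where $\eta>0$ is small. For a cube $W\subset\Pi$ with sides parallel to the axes, a level $v$ and a scale $\tilde\delta>0$, put

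$$\tilde V(W,v)=\sum_{i\in I_n,\,x_i\in W}K\Big(\frac{\tilde M_i-v}w\Big),\qquad\tilde S(W,v)=\sum_{i\in I_n,\,x_i\in W}K\Big(\frac{\tilde M_i-v}w\Big)\Big(\frac{(\Delta\tilde X_i)^2}{\tilde\delta^2}-1\Big).$$

The candidate $\tilde\theta$ is called *admissible* if, for some $\tilde\delta>0$,

$$\sup_W\ \sup_{v\ge t_0+1}\frac{|\tilde S(W,v)|}{(1+\tilde V(W,v))^{1/2}}<w^{-3}.\tag{3.2}$$

### 3.3. Estimation of the tail-index and of extreme conditional quantiles

Let $(\hat a_n,\hat b_n,\hat G_n)$ be an admissible candidate, or a fixed element of $\Theta$ if there is none. Define $\hat\gamma_n$ as the tail-index of $\hat G_n$, and

$$\hat q_{n,Y}(\alpha\mid x)=\hat a_n(x)+\hat b_n(x)\hat G_n(\bar\Phi^{-1}(\alpha)).\tag{3.3}$$

Condition (3.2) is open for locally uniform convergence of $(\tilde a,\tilde b,\tilde G|_{[t_0,\infty)})$. A measurable choice is thus obtained by taking the first admissible element of a countable dense subset. The procedure uses only $\Theta$, $p$ and $\eta$. It involves no spatial bandwidth, no sample fraction, and no estimate of $N$ or of the covariance function.

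## 4. Main results

Two assumptions are used. The first one specifies the sampling regime.

**(H.1)** The observations follow (2.1) with $\theta\in\Theta$ and $N=n^\kappa$ for some $\kappa\in(0,1)$.

The second one states that the latent field is continuous but not differentiable.

**(H.2)** $X$ has a spectral density $f$ such that, for some $\nu\in(0,1)$ and $c_f\ge1$,

$$c_f^{-1}\le f(\omega)(1+\|\omega\|)^{d+2\nu}\le c_f\quad\text{for all }\omega\in\mathbb R^d.$$

This covers the Matérn covariances with smoothness $\nu<1$, the covariances $\exp(-\|x\|^{2\nu})$, and their geometrically anisotropic versions. For $t>0$, introduce

$$r_n(t)=\max\left\{n^{-t/(2t+1)},N^{-t}\right\},\qquad\text{and let }\tau=\min\{\beta,s/d\}.$$

Our main result bounds the error uniformly in the location and in the quantile level.

**Theorem 4.1.** *Assume (H.1) and (H.2) hold. There exist $\alpha_0\in(0,1)$, $\eta_0>0$ and $C_*>0$ with the following property. For all $\eta\in(0,\eta_0]$ and $c_0>0$, with probability tending to one uniformly in $\theta\in\Theta$, the true parameter is admissible and every admissible choice in Paragraph 3.3 satisfies*

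$$|\hat\gamma_n-\gamma|+\sup_{x\in\Pi}\ \sup_{n^{-c_0}\le\alpha\le\alpha_0}\left|\frac{\hat q_{n,Y}(\alpha\mid x)}{q_Y(\alpha\mid x)}-1\right|\le n^{C_*\eta}\,r_n(\tau).$$

In particular, the range of (3.3) over all admissible candidates is a simultaneous confidence band, with coverage tending to one and relative width $O(n^{C_*\eta}r_n(\tau))$. The next result shows that the exponent cannot be improved, for any covariance satisfying (H.2).

**Theorem 4.2.** *Assume (H.1) and (H.2) hold. Let $x\in\Pi$ and $\alpha_n\in(0,1/n]$. Then, for all $\eta>0$,*

$$\liminf_{n\to\infty}\inf_{\check\gamma}\sup_{\theta\in\Theta}\mathbb P_\theta\left(|\check\gamma-\gamma|\ge n^{-\eta}r_n(\beta)\right)\ge\frac13,$$

$$\liminf_{n\to\infty}\inf_{\check q}\sup_{\theta\in\Theta}\mathbb P_\theta\left(\left|\frac{\check q}{q_Y(\alpha_n\mid x)}-1\right|\ge n^{-\eta}r_n(\tau)\right)\ge\frac13.$$

*The infima are over all estimators, which may depend on $f$ and $N$.*

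Call *minimax exponent* the supremum of the numbers $t$ such that some estimator has error $O_{\mathbb P}(n^{-t})$ uniformly on $\Theta$. The two theorems immediately give its value.

**Corollary 4.1.** *Assume (H.1) and (H.2) hold, and let $n^{-c_0}\le\alpha_n\le1/n$ for some $c_0\ge1$. The minimax exponent for $q_Y(\alpha_n\mid x)$ in relative error is*

$$\min\left\{\frac{\tau}{2\tau+1},\ \kappa\tau\right\}.$$

*If $s\ge\beta d$, this is also the minimax exponent for $\gamma$, and it equals the iid exponent $\beta/(2\beta+1)$ if and only if $\kappa\ge1/(2\beta+1)$.*

For $s=2$, the condition $s\ge\beta d$ is the one under which [2] obtains the iid rate when $d\le4$, and it is weaker when $d>4$. The two terms involving $N$ have simple origins. The term $N^{-\beta}$ is the departure from the Pareto model at the highest level that the field visits. The term $N^{-s/d}$ is the size of a change in $b(\cdot)$ that can be hidden inside one patch.

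Our last result shows that the gain over the Hill estimator is real. For $k\le n/4$, let

$$\hat\gamma^H_k=\frac1k\sum_{j=1}^k\log Z_{(j)}-\log Z_{(k+1)},$$

where $Z_{(1)}\ge Z_{(2)}\ge\cdots$ are the ordered *true* errors (and $\hat\gamma^H_k=0$ if $Z_{(k+1)}\le0$).

**Theorem 4.3.** *Assume (H.1) and (H.2) hold. For every deterministic sequence $1\le k_n\le n/4$ and all $\eta>0$,*

$$\liminf_{n\to\infty}\sup_{\theta\in\Theta}\mathbb P_\theta\left(|\hat\gamma^H_{k_n}-\gamma|\ge n^{-\eta}N^{-\beta/(2\beta+1)}\right)\ge\frac13.$$

Hence, when $s\ge\beta d$ and $\eta$ is small, $\hat\gamma_n$ improves on this oracle by a power of $n$ in the worst case. This holds for every $\kappa\in(0,1)$.

These results have limitations. They identify exponents, not logarithmic factors or limit laws. When $s<\beta d$, the exponent for $\gamma$ alone is only bracketed. The estimator solves an infinite-dimensional feasibility problem, for which no efficient algorithm is claimed. Finally, the Gaussian copula is used in an essential way, including the logarithmic term in (A.3) below. Asymptotically dependent fields and nugget effects are not covered.

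## Appendix A: Proofs

Paragraph A.1 gathers analytic and Gaussian lemmas. Paragraph A.2 shows that admissible candidates are close to the truth, and the theorems are proved in Paragraph A.3.

Throughout, (H.1) and (H.2) hold and $n$ is large. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $n$, $\theta$ or $\tilde\theta$. The symbol $\mathcal L$ stands for a factor $C(\log n)^C$ which may change from line to line. We set

$$\ell=(n/N)^{1/d},\qquad N_*=\min\{N,n^{1/(2\tau+1)}\},\qquad r_n=r_n(\tau)=N_*^{-\tau}.$$

Thus $X_i=X(i/\ell)$, which defines $X_i$ for all $i\in\mathbb Z^d$, and $(N_*/n)^{1/2}\le r_n$.

### A.1. Auxiliary lemmas

We use Gaussian concentration and the Borell-TIS inequality [1], together with three other classical facts.

First, let $\nabla^*$ be the adjoint of the gradient for the standard Gaussian measure on a Euclidean space. Meyer's inequality [16, Proposition 1.5.7] states that, for $q>1$ and a smooth field $U$ of tensors of order $j\in\{1,2\}$,

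$$\|(\nabla^*)^jU\|_{L^q}\le C_q\sum_{k=0}^j\|\nabla^kU\|_{L^q}.\tag{A.1}$$

Tensors carry the Hilbert-Schmidt norm, and $C_q$ does not depend on the dimension.

Second, let $F\in C^m$ on a unit cube or interval. For an integer $1\le j\le m$ and $\zeta\in(0,1]$,

$$\|\nabla^jF\|_\infty\le C\left(\zeta^{-j}\operatorname{osc}F+\zeta^{m-j}\|F\|_{C^m}\right).\tag{A.2}$$

This follows from Markov's inequality for the Taylor polynomial of $F$ on a cube of side $\zeta$.

Third, the asymptotic expansion of Mills' ratio $\bar\Phi(t)/\phi(t)=\int_0^\infty e^{-tz-z^2/2}dz$ can be differentiated term by term. Hence the convex function $\Lambda=-\log\bar\Phi$ satisfies, for $t\ge1$ and $j\ge0$,

$$\Lambda(t)=\frac{t^2}2+\log t+\frac12\log(2\pi)+R(t),\qquad R^{(j)}(t)=O(t^{-2-j}).\tag{A.3}$$

The first lemma describes the map sending the latent field to the scores of a candidate.

**Lemma A.1.** *There exist $1\le t_0\le t_1$, depending only on $\Theta$, such that the following holds.*

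*(i) On $[t_0,\infty)$, every $G$ is positive and smooth with $G'>0$. The function $\Gamma=\log G'$ satisfies $\Gamma''\ge1/(2L)$ and, for $j\ge1$,*

$$\Gamma^{(j)}(t)=\frac{d^j}{dt^j}\left[\frac{\gamma t^2}2+(\gamma+1)(\log t+R(t))\right]+O\big(t^j\bar\Phi(t)^\beta\big).\tag{A.4}$$

*(ii) For all $G,\tilde G$, $|A|\le2L^2$ and $B\in[L^{-2},L^2]$, the function $T(t)=\tilde G^{-1}(A+BG(t))$ is well defined on $[t_1,\infty)$. There, $T\ge t_0+1$, $T(t)\asymp t$, $T'(t)\asymp1$, and each partial derivative of $T$ in $(A,B,t)$ is bounded by $Ct^C$.*

*Proof.* (i) For large $t$, $G=\exp(g\circ\Lambda)$, while $\log\Lambda'(t)=\log t+R(t)$ by (A.3). Thus $\Gamma$ is the sum of the bracket in (A.4), a constant, and $[\varrho+\log(1+\varrho'/\gamma)]\circ\Lambda$. Now (2.4) gives (A.4), and in particular $\Gamma''(t)\to\gamma$ uniformly.

(ii) Write $T=\Lambda^{-1}\circ\tilde g^{-1}\circ F\circ g\circ\Lambda$ with $F(z)=\log(A+Be^z)$. For large arguments, each of $g$, $F$ and $\tilde g^{-1}$ is comparable to its argument and has first derivative $\asymp1$. All their derivatives of positive order, including those in $(A,B)$, are bounded. Therefore $\Lambda(T(t))\asymp\Lambda(t)$, so that $T(t)\asymp t$ and $T'(t)\asymp\Lambda'(t)/\Lambda'(T(t))\asymp1$. The last claim follows from the chain rule and (A.3). □

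Let $\Sigma$ be the covariance matrix of the $X_i$ on the grid. Define $M_i$ and $\Delta X_i$ as in Paragraph 3.2, with $X$ in place of $\tilde X$. Set $\delta^2=\operatorname{var}(\Delta X_i)$ and $\xi_i=\Delta X_i/\delta$.

**Lemma A.2.** *(i) One has $\operatorname{var}(X(x)-X(0))\le C\|x\|^{2\nu}$ and*

$$\delta\asymp\ell^{-\nu},\qquad\|\Sigma\|_{\rm op}\le C\ell^d,\qquad\sum_{i'}\operatorname{cov}(\xi_i,\xi_{i'})^2\le C,\qquad\operatorname{cov}(M_i,\xi_i)=0.$$

*(ii) If $v_i=F(i/\ell)$ with $F$ smooth and compactly supported, then $v^t\Sigma^{-1}v\le C\sum_{j=0}^{d+1}\int\|\nabla^jF\|^2$.*

*(iii) If $v$ is the restriction to the grid of a finitely supported array $(v_i)_{i\in\mathbb Z^d}$, then*

$$v^t\Sigma^{-1}v\le C\sum_iv_i^2+C\ell^{2\nu}\sum_{k=1}^d\sum_{j\ge1}j^{-2-\nu}\sum_i(v_{i+je_k}-v_i)^2.$$

*Proof.* (i) The first variance is at most $\int\min\{4,\|x\|^2\|\omega\|^2\}f(\omega)d\omega\le C\|x\|^{2\nu}$. On $[-\pi,\pi]^d$, the spectral density of $(X_i)$ is

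$$f_\ell(\omega)=\ell^d\sum_{k\in\mathbb Z^d}f(\ell(\omega+2\pi k))\asymp\ell^{-2\nu}(\ell^{-1}+\|\omega\|)^{-d-2\nu}.$$

It is bounded by $C\ell^d$, which controls $\|\Sigma\|_{\rm op}$. Since $p>\nu$, we get $\delta^2=\int|2\sin(\omega_1/2)|^{2p}f_\ell\asymp\ell^{-2\nu}$. The spectral density of $(\xi_i)$ is at most $C\|\omega\|^{2p-d-2\nu}$. It is square integrable because $4p>d+4\nu$, and Parseval's identity bounds the sum of squared covariances. Finally, the reflection $j\mapsto p-j$ preserves the law of $(X_{i+je_1})_{0\le j\le p}$ and the value of $M_i$. It changes the sign of $\xi_i$ since $p$ is odd, so $\operatorname{cov}(M_i,\xi_i)=0$.

(ii) and (iii). Recall that $v^t\Sigma^{-1}v=\sup_z(z^tv)^2/z^t\Sigma z$. By Fourier inversion and the Cauchy-Schwarz inequality, this is at most $C\int_{\mathbb R^d}|\hat F|^2/f$ in case (ii), and $C\int_{[-\pi,\pi]^d}|\hat v|^2/f_\ell$ in case (iii). Claim (ii) follows from (H.2). For (iii), use $1/f_\ell(\omega)\le C(1+\ell^{2\nu}\|\omega\|^{1+\nu})$ and $|\omega_k|^{1+\nu}\le C\sum_{j\ge1}j^{-2-\nu}(1-\cos(j\omega_k))$, then Parseval's identity. □

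The next lemma contains all the randomness needed for Theorem 4.1. Its main point is that the bound in (ii) involves the number of design points, not the number of patches. Define

$$V(W,t,w')=\sum_{i\in I_n,\,x_i\in W}K\Big(\frac{M_i-t}{w'}\Big),\qquad S(W,t,w')=\sum_{i\in I_n,\,x_i\in W}K\Big(\frac{M_i-t}{w'}\Big)(\xi_i^2-1).$$

**Lemma A.3.** *Fix $\eta\in(0,1)$ and $C_1\ge1$. There is an event $\mathcal E_n$, depending on $X$ only, such that $\mathbb P(\mathcal E_n)\to1$ and the following holds on $\mathcal E_n$ for all cubes $W\subset\Pi$, $t\in\mathbb R$ and $w'\in[w/C_1,C_1w]$.*

*(i) All grid values satisfy $|X_i|\le2\sqrt{\log n}$. For $i\in I_n$ and $0\le j\le p$, $|\xi_i|\le\log n$ and $|X_{i+je_1}-M_i|\le\delta\log n$.*

*(ii) $|S(W,t,w')|\le\frac12w^{-3}(1+V(W,t,w'))^{1/2}$.*

*(iii) If the volume $|W|$ satisfies $N|W|\phi(t)\ge w^{-4}$, then $V(W,t,w')\asymp n|W|w\phi(t)$.*

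*Proof.* Claim (i) is a union bound based on Lemma A.2(i).

For the other claims, first fix $(W,t,w')$ and write $\psi=K((\cdot-t)/w')$. Represent $\xi_i=\langle u_i,\mathbf g\rangle$ and $M_i=\langle m_i,\mathbf g\rangle$ with $\mathbf g$ a standard Gaussian vector. Then $\|u_i\|=1$, $\|m_i\|\le1$ and $\langle u_i,m_i\rangle=0$.

(ii) For a unit vector $u$ and a smooth function $P$, one has $\nabla^*(Pu)=P\langle u,\mathbf g\rangle-\partial_uP$. Applying this twice gives

$$P\,(\langle u,\mathbf g\rangle^2-1)=(\nabla^*)^2(P\,u\otimes u)+2\nabla^*(\partial_uP\,u)+\partial_u^2P.$$

Let $F=(1+V)^{-1/2}$ and $U=\sum_i\psi(M_i)u_i\otimes u_i$. Take $P=F\psi(M_i)$ and $u=u_i$, and note that $\partial_{u_i}\psi(M_i)=0$. Summing over $i$ yields

$$FS=(\nabla^*)^2(FU)+2\nabla^*(U\nabla F)+\langle U,\nabla^2F\rangle.\tag{A.5}$$

The kernel satisfies $|K^{(j)}|\le CK^{1-\eta/4}\le Cn^{\eta/4}(K+1/n)$. Thus, with $\lambda=w^{-5/4}$, we have $|\psi^{(j)}|\le C\lambda^j(\psi+1/n)$ for $j\le2$. It follows that $\|\nabla^jV\|\le C\lambda^j(1+V)$, and hence $\|\nabla^jF\|\le C\lambda^jF$. Moreover, by Lemma A.2(i),

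$$\|\nabla^jU\|^2=\sum_{i,i'}\psi^{(j)}(M_i)\psi^{(j)}(M_{i'})\langle m_i,m_{i'}\rangle^j\langle u_i,u_{i'}\rangle^2\le C\sum_i\psi^{(j)}(M_i)^2\le C\lambda^{2j}F^{-2}.$$

By (A.1) and (A.5), $\|FS\|_{L^q}\le C_q\lambda^2=C_qw^{-5/2}$ for every $q>1$. Therefore $\mathbb P(|FS|>w^{-3}/4)$ decays faster than any power of $n$.

(iii) The condition implies that $|t|\le\sqrt{2\log n}$ and that the side of $W$ exceeds $N^{-1/d}$. Since $\operatorname{var}(M_i)=1-O(\delta^2)$, we obtain $\mathbb EV\asymp n|W|w\phi(t)\ge\ell^dw^{-3}$. The function $K^{1/2}$ is Lipschitz, so $V^{1/2}$ is a Lipschitz function of $\mathbf g$ with constant $C\|\Sigma\|_{\rm op}^{1/2}/w\le C\ell^{d/2}/w$. Gaussian concentration gives $(\mathbb EV^{1/2})^2\sim\mathbb EV$, and then $V/\mathbb EV\in[1/4,4]$ with probability at least $1-2e^{-c/w}$.

It remains to make these bounds uniform. The cubes define at most $n^2$ nonempty index sets. Under (i), $S$ and $V$ vanish for $|t|>n$ and are $n^3$-Lipschitz in $(t,w')$. A union bound over a net of mesh $n^{-5}$ concludes the proof. □

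The last lemma bounds the information carried by a change of the marginal transformations.

**Lemma A.4.** *Let $\varphi$ be $C^1$ on $\mathbb R^d\times\mathbb R$ and vanish for $x$ outside a cube of side $h\ge N^{-1/d}$. Suppose that $\partial_t\varphi\ge-1/2$ and $|\varphi|+h\|\nabla_x\varphi\|+|\partial_t\varphi|\le\bar\varphi(t)$, where $\bar\varphi$ is nondecreasing with polynomial growth. Then, for each $q>2$, the Kullback-Leibler divergence of the law of $(X_i+\varphi(x_i,X_i))_i$ from that of $(X_i)_i$, on the grid, is at most $C_q\,nh^d\|\bar\varphi(X(0))\|_{L^q}^2$.*

*Proof.* For $i\in\mathbb Z^d$, let $v_i=\varphi(n^{-1/d}i,X_i)$ and $v_i'=\partial_t\varphi(n^{-1/d}i,X_i)$. A change of variables and a Gaussian integration by parts show that the divergence equals

$$\tfrac12\mathbb E(v^t\Sigma^{-1}v)+\sum_i\mathbb E\big(v'_i-\log(1+v'_i)\big),$$

where $i$ ranges over the grid. The sum is at most $\sum_i\mathbb E(v_i'^2)$, which obeys the required bound. For $i'=i+je_k$,

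$$|v_{i'}-v_i|\le\big(\bar\varphi(X_i)+\bar\varphi(X_{i'})\big)\big(|X_{i'}-X_i|+\min\{2,j/\ell\}\big).$$

Hölder's inequality and Lemma A.2(i) give $\mathbb E(v_{i'}-v_i)^2\le C_q(j/\ell)^{2\nu}\|\bar\varphi(X(0))\|_{L^q}^2$. For each $(j,k)$, at most $Cnh^d$ of these differences are nonzero. Since $\sum_jj^{-2+\nu}<\infty$, Lemma A.2(iii) gives the result. □

### A.2. Preliminary results

This paragraph is deterministic. We work on $\mathcal E_n$, with $C_1$ large enough. Let $\tilde\theta$ be an admissible candidate with scale $\tilde\delta$, and put

$$\sigma=\tilde\delta/\delta,\qquad A=(a-\tilde a)/\tilde b,\qquad B=b/\tilde b,\qquad T_x(t)=\tilde G^{-1}\big(A(x)+B(x)G(t)\big).$$

The functions $A$ and $B$ have bounded $C^s$ norms and take values in the ranges of Lemma A.1(ii). The score $\tilde X_i$ is a nondecreasing function of $X_i$, equal to $T_{x_i}(X_i)$ when $X_i\ge t_1$. Differentiating $\tilde G\circ T_x=A(x)+B(x)G$ gives

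$$\tilde\Gamma(T_x(t))+\log T_x'(t)=\log B(x)+\Gamma(t),\qquad t\ge t_1.\tag{A.6}$$

Let $D\le C$ be the Lipschitz constant of $(A,B)$, and let $\Omega(h)$ be its largest oscillation on a cube of side $h$.

We write $O^*(r_n)$ for a quantity bounded by $w^{-C_*}r_n$, where $C_*$ depends only on $(d,s,\beta)$, and in particular not on $\eta$. Finitely many such exponents occur. We can therefore choose $\eta_0$ so small that, for $\eta\le\eta_0$, all these bounds are at most $w^2$, and also $\delta\le w^2$ and $(w^{-5}/N_*)^{1/d}\le w^3$.

The first proposition shows that admissibility forces $T_x$ to have a nearly constant slope.

**Proposition A.1.** *Let $J\subset[t_1,\infty)$ be a closed unit interval, and let $h\in(0,1]$ satisfy $N_*h^d\phi(\max J)\ge w^{-4}$ and $\Omega(h)\le w^2$. Then $\sigma\asymp1$ and*

$$E_J:=\sup_{x\in\Pi,\,t\in J}|T'_x(t)-\sigma|\le w^{-2}r_n+\mathcal L\big(\Omega(h)/w+DN^{-1/d}\big).$$

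*Proof.* Since $\max J\le\sqrt{2\log n}$, each derivative in Lemma A.1(ii) is bounded by $\mathcal L$ on $J$. Set

$$\varepsilon=w\sup_{\Pi\times J}|T_x''(t)|+\Omega(h)/w+DN^{-1/d}\le\mathcal Lw.$$

Note that $\Omega(h)\le\varepsilon w$. Also $Dn^{-1/d}\le C\varepsilon\delta$, because $1/\ell\le C\delta$.

Choose a constant $C_2$ such that $C_2T_x'\ge4$ everywhere on $[t_1,\infty)$. Fix $x\in\Pi$, a cube $W\subset\Pi$ of side $h$ containing $x$, and $t\in J$ at distance at least $2C_2w$ from the endpoints. Put $v=T_x(t)$, $\sigma_t=T_x'(t)$ and

$$\psi_i=K\big(\sigma_t(M_i-t)/w\big),\qquad\tilde\psi_i=K\big((\tilde M_i-v)/w\big).$$

Let $\mathcal I$ be the set of $i\in I_n$ with $x_i\in W$ and $|M_i-t|\le C_2w$.

*Both weights vanish if $x_i\in W$ and $i\notin\mathcal I$.* This is clear for $\psi_i$. If $M_i>t+C_2w$, then all the $X_{i+je_1}$, $0\le j\le p$, exceed $t+C_2w/2$. By monotonicity,

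$$\tilde X_{i+je_1}\ge T_x(t+C_2w/2)-\mathcal L\varepsilon w>v+w,$$

so that $\tilde\psi_i=0$. The case $M_i<t-C_2w$ is symmetric.

*Linearization on $\mathcal I$.* For $i\in\mathcal I$ and $|t'-t|\le2C_2w$, one has $T'_{x_i}(t')=\sigma_t+O(\mathcal L\varepsilon)$. Hence, for $0\le j\le p$,

$$\tilde X_{i+je_1}=T_{x_i}(M_i)+\sigma_t(X_{i+je_1}-M_i)+O(\mathcal L\varepsilon\delta),$$

$$T_{x_i}(M_i)=v+\sigma_t(M_i-t)+O(\mathcal L\varepsilon w).$$

Consequently, $\Delta\tilde X_i/\delta=\sigma_t\xi_i+O(\mathcal L\varepsilon)$ and $\tilde\psi_i=\psi_i+O(\mathcal L\varepsilon)$.

*Comparison of the statistics.* Let $\mu=nh^dw\phi(t)$, so that $\mu\ge w^{-3}r_n^{-2}$. Write $V,S$ for the latent statistics at $(W,t,w/\sigma_t)$, and $\tilde V,\tilde S$ for those of the candidate at $(W,v)$. Lemma A.3(iii), with widths $w/\sigma_t$ and $2C_2w$, gives $V\asymp\mu$ and $\operatorname{card}(\mathcal I)\le C\mu$. Therefore $\tilde V=V+O(\mathcal L\varepsilon\mu)$ and

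$$\sigma^2(\tilde V+\tilde S)=\sum_{i\in\mathcal I}\tilde\psi_i(\Delta\tilde X_i/\delta)^2=\sigma_t^2(V+S)+O(\mathcal L\varepsilon\mu).$$

By Lemma A.3(ii) and (3.2), $|S|+|\tilde S|\le Cw^{-3}\mu^{1/2}\le Cw^{-3/2}r_n\mu$. Dividing by $V$ shows that $\sigma\asymp1$ and $|\sigma_t-\sigma|\le Cw^{-3/2}r_n+\mathcal L\varepsilon$. Extending this bound to the endpoints of $J$ costs at most $2C_2\varepsilon$. Thus

$$E_J\le Cw^{-3/2}r_n+\mathcal L\varepsilon.$$

Finally, apply (A.2) to $T_x'$ on $J$, with $\zeta=w^{1/2}$ and $m\ge4/\eta$. This gives $\mathcal Lw\sup|T_x''|\le\mathcal Lw^{1/2}E_J+1/n\le E_J/2+1/n$, and the result follows. □

Applied at a fixed level on small cubes, Proposition A.1 recovers $a(\cdot)$ and $b(\cdot)$ up to one affine map of $Z$, common to all locations.

**Proposition A.2.** *One has $\Omega(1)=O^*(r_n)$ and $DN^{-1/d}=O^*(r_n)$.*

*Proof.* Take $J=[t_1,t_1+1]$ and $h=(w^{-5}/N_*)^{1/d}\ge N^{-1/d}$. Since $\Omega(h)\le CDh\le w^2$, Proposition A.1 yields

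$$E_J\le w^{-2}r_n+\mathcal LDh/w.\tag{A.7}$$

Let $z(x)=T_x(t_1)\in[t_0,C]$, so that $T_x(t_1+1)=z(x)+\sigma+O(E_J)$. Subtracting (A.6) at $t_1$ from (A.6) at $t_1+1$ gives

$$\tilde\Gamma(z(x)+\sigma)-\tilde\Gamma(z(x))=\Gamma(t_1+1)-\Gamma(t_1)+O(E_J).$$

By Lemma A.1(i), the function $z\mapsto\tilde\Gamma(z+\sigma)-\tilde\Gamma(z)$ has derivative at least $\sigma/(2L)$. Hence the oscillation of $z(\cdot)$ on $\Pi$ is $O(E_J)$. The same is then true of $B$, by (A.6) at $t_1$, and of $A=\tilde G(z)-BG(t_1)$. In other words, $\Omega(1)\le CE_J$.

Now (A.2) with $m=s$ and $\zeta=h/w^2\le1$ gives

$$Dh\le Cw^2(E_J+\zeta^s),\qquad\text{where }\zeta^s\le w^{-7s}N_*^{-s/d}\le w^{-7s}r_n.$$

Inserting this in (A.7) shows that $E_J=O^*(r_n)$, and both claims follow. □

The remaining affine map is identified near the highest level visited by the field. Define $u>0$ by $N_*\phi(u+1)=w^{-4}$. Then $u^2\asymp\log n$ and $\bar\Phi(u)\le w^{-5}/N_*$, so that

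$$\bar\Phi(u)^\beta=O^*(r_n).\tag{A.8}$$

**Proposition A.3.** *One has $\tilde\gamma-\gamma=O^*(r_n)$ and, uniformly in $x\in\Pi$ and $t\in[t_1,u]$,*

$$|T_x(t)-t|+|T'_x(t)-1|=O^*(r_n).$$

*Proof.* By Proposition A.2, we may apply Proposition A.1 with $h=1$ to every unit interval $J\subset[t_1,u+1]$. Thus $T_x'-\sigma=O^*(r_n)$ on $[t_1,u+1]$. By (A.2) with $\zeta=w$ and $m$ large, $T_x^{(j)}=O^*(r_n)$ there for $j=2,3,4$.

Fix $x$, and write $v=T_x(u)=\sigma(u+z)$. Integrating $T'_x$ from $t_1$ to $u$ shows that $|z|\le C$. Differentiating (A.6) at $u$ gives

$$\sigma^j\tilde\Gamma^{(j)}(v)=\Gamma^{(j)}(u)+O^*(r_n),\qquad j=1,2,3.\tag{A.9}$$

To expand both sides, introduce

$$Q_j(\gamma,\sigma,z)=(\gamma+1)\frac{d^j}{dt^j}\big[\log t+R(\sigma t)\big]\Big|_{t=u+z}.$$

On the segment from $(\gamma,1,0)$ to $(\tilde\gamma,\sigma,z)$, (A.3) gives

$$\partial_\gamma Q_j=O(u^{-j}),\qquad\partial_\gamma Q_3=2u^{-3}+O(u^{-4}),\qquad|\partial_\sigma Q_j|+|\partial_zQ_j|=O(u^{-j-1}).$$

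Let $\Upsilon=|\tilde\gamma-\gamma|+|\sigma-1|+|z|$ and $\varepsilon=w^{-C_*}r_n+u^3\bar\Phi(v)^\beta$, with $C_*$ large enough. By (A.4), (A.8) and the mean value theorem, the three equations (A.9) read

$$\begin{aligned}(\tilde\gamma\sigma^2-\gamma)u+\tilde\gamma\sigma^2z&=O(\varepsilon+\Upsilon/u),\\ \tilde\gamma\sigma^2-\gamma&=O(\varepsilon+\Upsilon/u^2),\\ 2(\tilde\gamma-\gamma)u^{-3}&=O(\varepsilon+\Upsilon/u^4).\end{aligned}$$

The third equation controls $\tilde\gamma-\gamma$, the second then controls $\sigma-1$, and the first two together control $z$. We obtain $\Upsilon\le C(u^3\varepsilon+\Upsilon/u)$, and hence $\Upsilon\le Cu^3\varepsilon$ since $u\to\infty$.

It remains to bound $\varepsilon$. As $v\asymp u\asymp\sqrt{\log n}$, we have $\varepsilon\le n^{-c}$, and therefore $|v-u|\le Cu\Upsilon=o(1/u)$. This implies $\bar\Phi(v)\sim\bar\Phi(u)$, so $\varepsilon$ and $\Upsilon$ are $O^*(r_n)$ by (A.8). In particular, $T_x(u)-u$ and $T'_x-1$ are $O^*(r_n)$. Integrating from $u$ completes the proof. □

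### A.3. Proofs of main results

**Proof of Theorem 4.1.** We work on $\mathcal E_n$. For the true parameter, $\tilde X_i=\max\{t_0,X_i\}$. Let $v\ge t_0+1$. By Lemma A.3(i), if $M_i$ or $\tilde M_i$ is within $w$ of $v$, then none of the $X_{i+je_1}$, $0\le j\le p$, is truncated. With $\tilde\delta=\delta$, the statistics of Paragraph 3.2 thus coincide with $V(W,v,w)$ and $S(W,v,w)$. Lemma A.3(ii) shows that the true parameter is admissible.

Let now $\tilde\theta$ be any admissible candidate. Proposition A.3 gives the bound on the tail-index. Since $(\log\tilde G)'(t)=O(t)$, it also gives, for $t\in[t_1,u]$,

$$\tilde G(t)=\big(A(x)+B(x)G(t)\big)(1+O^*(r_n)).\tag{A.10}$$

We extend this relation beyond $u$. By (A.6) and Proposition A.3, $\tilde G'(u)=B(x)G'(u)(1+O^*(r_n))$. By (2.4) and (A.8), both $G'(u)/G(u)$ and $\tilde G'(u)/\tilde G(u)$ equal $\gamma\Lambda'(u)(1+O^*(r_n))$. Hence

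$$\tilde G(u)=B(x)G(u)(1+O^*(r_n)),$$

and comparison with (A.10) shows that $A(x)/G(u)=O^*(r_n)$. For $t\ge u$ with $\Lambda(t)\le c_0\log n$, (2.4) yields

$$\log\frac{\tilde G(t)}{G(t)}-\log\frac{\tilde G(u)}{G(u)}=(\tilde\gamma-\gamma)(\Lambda(t)-\Lambda(u))+O(\bar\Phi(u)^\beta)=O^*(r_n).$$

Thus (A.10) holds for these $t$ too.

Choose $\alpha_0\le\bar\Phi(t_1)$ such that $q_Y(\alpha_0\mid x)\ge L$ for all $x$ and $\theta$. Let $\alpha\in[n^{-c_0},\alpha_0]$ and $t=\bar\Phi^{-1}(\alpha)$. Multiplying (A.10) by $\tilde b(x)$ gives

$$\tilde a(x)+\tilde b(x)\tilde G(t)-q_Y(\alpha\mid x)=\big(q_Y(\alpha\mid x)-\tilde a(x)\big)O^*(r_n).$$

Since $|\tilde a(x)|\le q_Y(\alpha\mid x)$, the theorem is proved. □

**Proof of Theorem 4.2.** We may assume that $\eta$ is small. For each of the four terms in $r_n(\beta)$ and $r_n(s/d)$, when it is the larger one, we construct two parameters with the following properties. Their laws are at total variation distance at most $1/10+o(1)$. Their values of $\log q_Y(\alpha_n\mid x)$ differ by at least $\epsilon$, where $\epsilon$ is the term in question up to a factor $n^{-O(\eta)}$. For the terms of $r_n(\beta)$, their tail-indices also differ by $\epsilon$. The theorem then follows from the two-point testing bound, since $\eta$ is arbitrary and $r_n(\tau)=\max\{r_n(\beta),r_n(s/d)\}$.

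*Perturbing the tail.* Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$, $\chi(y)=y-1/2$ on $[1,\infty)$, and $|\chi^{(j)}|\le C(j!)^2$ for $j\ge1$. Such a function is obtained by integrating twice a symmetric bump of Gevrey order $3/2$. Take $a=0$, $b=1$ and

$$g_0(y)=y,\qquad g_1(y)=y+\epsilon\chi(y-y_n),\qquad\epsilon=n^{-\eta}e^{-\beta y_n},$$

where $y_n\to\infty$ and $y_n\le\log n-2$. The second distribution has $\gamma=1+\epsilon$ and $c_Z=-\epsilon(y_n+1/2)$. Its remainder $\varrho$ vanishes for $y\ge y_n+1$, and otherwise

$$|\varrho^{(j)}(y)|\le C\epsilon(j!)^2(1+|y-y_n|)\le L_je^{-\beta y}.$$

Both parameters thus belong to $\Theta$, and they are separated as required. Let $u_n=\Lambda^{-1}(y_n)$.

(a) Take $y_n=(1+\eta)\log N$. The two samples coincide if $\max_iX_i\le u_n$. By Lemma A.2(i), $X$ has a continuous version. The Borell-TIS inequality on unit cubes gives $\mathbb P(\max_iX_i>u_n)\le CNe^{-(u_n-C)^2/2}\to0$. This yields the term $N^{-\beta}$.

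(b) Take $y_n=(\log n)/(2\beta+1)$. We have $G_1=G_0\circ\Psi$ with $\Psi=\Lambda^{-1}\circ g_1\circ\Lambda$, and $\Psi(t)=t$ for $t\le u_n$. For $t>u_n$, convexity of $\Lambda$ gives $0\le\Psi(t)-t\le\epsilon\Lambda(t)/\Lambda'(t)\le C\epsilon t$. It follows that

$$\Psi'(t)=g_1'(\Lambda(t))\,\Lambda'(t)/\Lambda'(\Psi(t))=1+O(\epsilon).$$

Let $\varphi(x,t)$ be $\Psi(t)-t$ times a smooth spatial cutoff equal to one on $\Pi$. Lemma A.4 applies with $h=3$ and $\bar\varphi(t)=C\epsilon t\mathbb 1_{\{t>u_n\}}$. The divergence is at most $\mathcal Ln\epsilon^2e^{-2y_n/q}\le\mathcal Ln^{-2\eta+1-2/q}$, which tends to zero for $q$ close to $2$. Pinsker's inequality yields the term $n^{-\beta/(2\beta+1)}$.

*Perturbing the dispersion function.* Take $a=0$ and $G=e^\lambda$, where $\lambda$ is smooth with $\lambda'\ge c$, affine on $(-\infty,1.5]$ and equal to $\Lambda$ on $[1.6,\infty)$. Since $\Lambda(1.6)<3$, (2.4) holds. Let $H\ge0$ be smooth and supported in $(-1/2,1/2)^d$, with $H(0)=1$. Set

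$$b_0=1,\qquad b_1=\exp\big(\epsilon H((\cdot-x)/h)\big),\qquad\epsilon=n^{-\eta}h^s.$$

Both functions satisfy (2.3), and the log-quantiles at $x$ differ by $\epsilon$. Write $H_i=H((x_i-x)/h)$.

(c) Take $h=c_1N^{-1/d}$. Since $\bar\Phi(1.4)<1/10$ and $X$ is continuous, we can fix $c_1$ so small that, with probability at least $9/10$, $X_i\le1.4$ whenever $H_i\ne0$. On this event, $b_1(x_i)G(X_i)=G(X_i+v_i)$ for all $i$, with $v_i=\epsilon H_i/\lambda'(0)$. By Lemma A.2(ii), $v^t\Sigma^{-1}v\le C\epsilon^2\to0$, so this shift changes the law of $(X_i)$ by $o(1)$ in total variation. This yields the term $N^{-s/d}$.

(d) Take $h=n^{-1/(2s+d)}$. We may assume $h\ge N^{-1/d}$, since otherwise (c) gives the larger term. Lemma A.4 applies to

$$\varphi(x',t)=\lambda^{-1}\big(\lambda(t)+\epsilon H((x'-x)/h)\big)-t$$

with $\bar\varphi=C\epsilon$, because $\lambda'\ge c$ and $\lambda''$ is bounded. The divergence is at most $Cnh^d\epsilon^2=Cn^{-2\eta}$. This yields the term $n^{-s/(2s+d)}$. □

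**Proof of Theorem 4.3.** Write $k=k_n$ and $k^*=nN^{-1/(2\beta+1)}$. Passing to subsequences, we may assume that either $k>k^*$ for all $n$, or $k\le k^*$ for all $n$. For the Pareto distribution $g(y)=y$, the Hill estimator is

$$\mathcal H(X)=\frac1k\sum_{j=1}^k\Lambda(X_{(j)})-\Lambda(X_{(k+1)}).$$

The entrywise powers of $\Sigma$ have operator norm at most $\|\Sigma\|_{\rm op}$. A Hermite expansion therefore gives

$$\operatorname{var}\Big(\sum_i\mathbb 1_{\{X_i>t\}}\Big)\le C\ell^dn\bar\Phi(t).\tag{A.11}$$

*Case $k>k^*$.* Here $k/\ell^d\to\infty$, so (A.11) shows that $n\bar\Phi(X_{(j)})/j\to1$ in probability for $j=\lfloor k/2\rfloor$ and $j=k+1$. For small $c$, the distribution $g(y)=y+ce^{-\beta y}$ also satisfies (2.4) with $\gamma=1$. Its Hill estimator differs from $\mathcal H(X)$ by

$$\frac ck\sum_{j=1}^k\big(\bar\Phi(X_{(k+1)})^\beta-\bar\Phi(X_{(j)})^\beta\big)\ge c'(k/n)^\beta\ge c'N^{-\beta/(2\beta+1)},$$

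with probability tending to one. For one of the two distributions, the error is thus at least half of this bound with probability at least $1/2-o(1)$.

*Case $k\le k^*$.* Let $w=n^{-\eta}$ with $\eta$ small. Partition $\Pi$ into congruent cubic cells of side $h\asymp wN^{-1/d}$ and centers $z_j$. Each cell contains $\asymp(w\ell)^d$ design points. With $H$ as in the previous proof, let $\mathbf H$ be the matrix with entries $w^{d+1}H((x_i-z_j)/h)$.

The bumps have disjoint supports, so Lemma A.2(ii) gives $\|\mathbf H^t\Sigma^{-1}\mathbf H\|_{\rm op}\le Cw^d\le1$. Hence $\Sigma-\mathbf H\mathbf H^t$ is positive semidefinite. We may thus write the grid values as $X=X'+\mathbf H\mathbf g$, with $\mathbf g$ standard Gaussian and independent of $X'$.

Let $\mathcal J$ be the set of cells containing a point with $X'_i\ge X'_{(k+1)}+1/\log n$, and let $P$ be the number of design points in these cells. Define $X^+$ by adding $\operatorname{card}(\mathcal J)^{-1/2}/10$ to $\mathbf g_j$ for each $j\in\mathcal J$. Given $X'$, this shifts $\mathbf g$ by a vector of norm at most $1/10$. The laws of $X$ and $X^+$ are therefore within $1/20$ in total variation.

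With probability tending to one, the following hold:

- $\max_i|X_i|\le2\sqrt{\log n}$;
- $X_{(k+1)}\ge0$, by (A.11);
- $\max_i|X_i-X_i'|$ and the oscillation of $X$ on every cell are at most $w^\nu\log n$.

On this event, all points in the cells of $\mathcal J$ exceed $X_{(k+1)}$. Hence $\operatorname{card}(\mathcal J)\le Ck/(w\ell)^d$ and $X^+_{(k+1)}=X_{(k+1)}$. The other points are below $X_{(k+1)}+2/\log n$, so that $\mathcal H(X)\le o(1)+C(P/k)\log n$. If moreover $\mathcal H(X)\ge1/2$, then $P\ge ck/\log n$. Since $\Lambda'\ge c$ on $[0,\infty)$, it follows that

$$\mathcal H(X^+)-\mathcal H(X)\ge\frac{c\,w^{d+1}P}{k\operatorname{card}(\mathcal J)^{1/2}}\ge\frac{c\,w^{d+1}}{\log n}\left(\frac{(w\ell)^d}{k^*}\right)^{1/2}>2\epsilon,$$

where $\epsilon=w^{2d+2}N^{-\beta/(2\beta+1)}$.

The events $\{|\mathcal H(X)-1|\le\epsilon\}$ and $\{|\mathcal H(X^+)-1|\le\epsilon\}$ are thus disjoint up to a set of probability $o(1)$, and their probabilities differ by at most $1/20$. The first one has probability at most $21/40+o(1)$. As $\eta$ is arbitrary, the theorem follows. □
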